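# On the optimal accuracy of inference about the spectrum of a high-dimensional signal matrix from noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a large data matrix is observed with additive noise, the limiting spectral distribution of the signal can be identified through an inverse relation due to Xia and Zheng. We determine how accurately this inversion can be carried out by any method. At every point $z$ off the interval containing the spectrum, the local minimax risk for the Stieltjes transform of the signal is $p^{-\alpha(z)+o(1)}$, where $p$ is the dimension and $\alpha$ is the harmonic measure of an explicit set. More generally, we find the minimax exponent of every bounded linear spectral statistic: it is the level of $\alpha$ up to which the test function continues analytically. A single estimated distribution attains all these exponents under four moments. The lower bounds rest on a variance inequality, indexed by cycles, which forces the expectation of any accurate estimator to have an essentially holomorphic gradient.

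## 1. Introduction and Main Results

### 1.1. Motivation

Many summaries of a covariance structure, such as the log-determinant or the trace of a regularized inverse, are averages of a function over eigenvalues. In high dimension, measurement noise distorts these averages by an amount that does not vanish. High-frequency returns are an example: after pre-averaging, the efficient returns and the microstructure noise have the same size.

The model for such data is
$$
\mathbf S_n=\frac1n(\mathbf A_n+\sigma_n\mathbf E_n)(\mathbf A_n+\sigma_n\mathbf E_n)^T,\qquad \mathcal A_n=\frac1n\mathbf A_n\mathbf A_n^T ,
$$
with a $p\times n$ signal $\mathbf A_n$ and noise $\mathbf E_n$. One observes $\mathbf A_n+\sigma_n\mathbf E_n$ and wants to estimate $p^{-1}\operatorname{tr}f(\mathcal A_n)$. We ask which rate of convergence is possible for a given $f$.

### 1.2. The inverse relation and its range

We write $F^{\mathbf B}$ for the empirical spectral distribution (ESD) of a symmetric matrix $\mathbf B$. The Stieltjes transform of a measure $\nu$ is $m_\nu(z)=\int(x-z)^{-1}d\nu(x)$, and $m_{\mathbf B}$ is that of $F^{\mathbf B}$. For $w$ in the upper half-plane $\mathbb C^+$, let $\langle w\rangle=1+|w|+1/\Im w$. The positive constants $c,C$ do not depend on $p$.

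Dozier and Silverstein (2007a) showed that if $F^{\mathcal A_n}\to\mu$ and $p/n\to y$, then $F^{\mathbf S_n}$ has a limit $F$. Theorem 1.1 of Xia and Zheng (2014) goes back from $F$ to $\mu$. With $m=m_\mu$, their equation reads
$$
m_F(\gamma(z))=\frac{m(z)}{1-y\sigma^2m(z)},\qquad \gamma=z(1-y\sigma^2m)^2+\sigma^2(1-y)(1-y\sigma^2m).\tag{1.1}
$$
It gives $m(z)$ far from the real axis, and analytic continuation identifies the remaining values. No rate of estimation is provided.

Later work has quantified such inversions inside the region where the equation can be used. Arizmendi, Tarrago and Vargas (2020) developed free deconvolution by subordination, and Tarrago (2020) bounded its error for unitarily invariant noise. For the Marčenko–Pastur equation, Deitmar (2025) obtained the rate $p^{-1+o(1)}$ on a subordination domain, and pointed out that the equation gives no direct access to the rest of the plane. In the present model, Thépaut and Verzelen (2021) found the minimax rates for even Schatten norms. Their results also imply logarithmic rates for the other Schatten norms when $p\asymp n$ and singular values may approach zero.

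To our knowledge, the rates between these two extremes have not been determined. We find the optimal exponent for every $f$ and every $\mu$, under the following assumptions.

- **(A.i)** $\mathbf A_n$ is deterministic, and the eigenvalues of $\mathcal A_n$ lie in a known interval $I=[a,b]$, where $0\le a<b<\infty$.
- **(A.ii)** $\sigma_n$ is known, and $\sigma_n\to\sigma\in(0,\infty)$.
- **(A.iii)** The entries of $\mathbf E_n$ are real and independent, with mean $0$, variance $1$, and fourth moments at most a fixed $\kappa\ge3$.
- **(A.iv)** $p\le n=n(p)$, and $y_n=p/n\to y\in(0,1]$.

When $p>n$, one transposes the data and applies the results to the $n$ nontrivial eigenvalues.

### 1.3. A harmonic measure and an estimator

For a finite measure $\nu$ on $I$, let $J_r(z)=\int x^r|x-z|^{-2}d\nu(x)$, and define
$$
\rho_\nu=\rho_1+\rho_2,\qquad \rho_1=yJ_1,\qquad \rho_2=\big\{yJ_0\,(y|z|^2J_0+1-y)\big\}^{1/2}.\tag{1.2}
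$$
Fix a probability measure $\mu$ on $I$, and put
$$
\Omega=\{z\in\mathbb C\setminus I:\ \sigma^2\rho_\mu(z)<1\}.
$$
This is the rectangular analogue of the domain of Biane (1997); see also Dozier and Silverstein (2007b). For $z\notin I$, define
$$
\alpha(z)=P(\text{planar Brownian motion started at }z\text{ enters }\Omega\text{ before it hits }I).
$$
By Lemma 3.2 below, $0<\alpha(z)\le 1$, with $\alpha(z)=1$ exactly when $\sigma^2\rho_\mu(z)\le1$. The sets
$$
L_s=I\cup\{z\notin I:\alpha(z)\le s\},\qquad 0<s<1,
$$
are compact, and they shrink to $I$ as $s\downarrow0$.

**Definition 1.1.** For a bounded Borel function $f:I\to\mathbb C$, let $s_\mu(f)$ be the supremum of those $s\in(0,1)$ for which $f$ extends holomorphically to a connected open set containing $L_s$. If there is no such $s$, let $s_\mu(f)=0$.

Next we define the estimator. Let $\nu$ be a probability measure on $I$, and form $\gamma$ and $\Omega$ from $(\nu,y_n,\sigma_n)$. By Lemma 3.1, $\gamma$ maps $\Omega\cap\mathbb C^+$ conformally onto $\mathbb C^+$. Hence
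$$
M_\nu=\frac{m_\nu}{1-y_n\sigma_n^2m_\nu}\circ\gamma^{-1}
$$
is holomorphic on $\mathbb C^+$. It is the prediction of $m_{\mathbf S_n}$ made by (1.1). With $dA$ denoting area measure, put
$$
\|h\|_*^2=\int_{\mathbb C^+}|h(w)|^2\exp(-e^{\langle w\rangle})\,dA(w).
$$
Let $\widehat\nu$ be a probability measure on $I$ such that
$$
\|m_{\mathbf S_n}-M_{\widehat\nu}\|_*\le\inf_\nu\|m_{\mathbf S_n}-M_\nu\|_*+1/p .\tag{1.3}
$$
For a measurable choice, take the first such member of a fixed sequence whose transforms are dense in $\{M_\nu\}$. Fitting a distribution to a limiting equation follows El Karoui (2008). The estimator uses neither $\mu$ nor $f$.

### 1.4. The optimal exponents

Let $\mathcal N_p(\varepsilon)$ be the set of signals satisfying (A.i) for which $F^{\mathcal A_n}$ is within Lévy distance $\varepsilon$ of $\mu$. The local minimax risk is
$$
\mathcal R_p(f,\varepsilon)=\inf_T\ \sup\ \big(E|T-p^{-1}\operatorname{tr}f(\mathcal A_n)|^2\big)^{1/2}.
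$$
The infimum is over all measurable functions of the data matrix. The supremum is over $\mathcal N_p(\varepsilon)$ and over all noise laws in (A.iii).

**Theorem 1.1.** *Assume (A.i)–(A.iv). Let $\mu$ be any probability measure on $I$, and let $f$ be bounded, Borel and nonconstant on $I$.*

*(i) If $0<s<s_\mu(f)$, there is an $\varepsilon>0$ such that*
$$
\sup\Big(E\Big|\int f\,d\widehat\nu-\frac1p\operatorname{tr}f(\mathcal A_n)\Big|^2\Big)^{1/2}=O(p^{-s}).
$$

*(ii) If $s>s_\mu(f)$, then $\limsup_p p^s\,\mathcal R_p(f,\varepsilon)=\infty$ for every $\varepsilon>0$. This holds even if the noise is known to be Gaussian.*

In particular, a polynomial rate is possible if and only if $f$ is real-analytic on $I$. For the Stieltjes transform, which is the object of (1.1), the lower bound holds along the whole sequence.

**Theorem 1.2.** *Under the same assumptions, let $z\in\mathbb C\setminus I$ and $f_z(x)=(x-z)^{-1}$. For every $\eta>0$ and every sufficiently small $\varepsilon>0$,*
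$$
p^{-\alpha(z)-\eta}\le\mathcal R_p(f_z,\varepsilon)\le p^{-\alpha(z)+\eta}\qquad\text{for all large }p .
$$
*The upper bound is attained by $m_{\widehat\nu}(z)$, and the lower bound holds for Gaussian noise. If $z\in\Omega\setminus\mathbb R$, both bounds can be replaced by constant multiples of $1/p$.*

**Corollary 1.1.** *If the supremum is taken over all signals satisfying (A.i), Theorem 1.1 holds with $s_\mu(f)$ replaced by $\inf_\mu s_\mu(f)$.*

**Remark 1.1.** Power laws with harmonic measure as exponent are familiar in analytic continuation from adversarially perturbed data; see Trefethen (2020) and, for related power laws, Grabovsky and Hovsepyan (2018). That mechanism gives our upper bounds. It cannot give the lower bounds, because an estimator sees all $pn$ entries, including the fine structure of the sample spectrum. The main new point is that this extra information never improves the exponent. The form of Theorem 1.1 is modelled on the Bernstein–Walsh theorem of approximation theory.

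**Remark 1.2.** Lemma 3.3 implies (1.1) on $\Omega\cap\mathbb C^+$. The weaker condition $\Im\gamma(z)>0$, used by Xia and Zheng, is not sufficient. Take $\mu=\delta_1$, $y=4/5$ and $\sigma^2=5$. Then $\gamma(0)=-3$ and $\gamma'(0)=5$, so $\Im\gamma(iv)>0$ for small $v>0$. As $v\downarrow0$, the two sides of (1.1) tend to $m_F(-3)>0$ and $-1/3$. Their identification of $\mu$ from large $\Im z$ is unaffected.

### 1.5. Application to pre-averaged returns

Suppose that $p$ log-prices are observed at $N$ equally spaced times with additive noise. Assume that the noise is independent of the prices and independent across times and assets, with known variance $\sigma_e^2>0$ and bounded fourth moments. As in Xia and Zheng (2014), average the observations over blocks of length $k=\lfloor\theta\sqrt N\rfloor$, and take differences within $n=\lfloor N/(2k)\rfloor$ disjoint pairs of adjacent blocks.

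The sum of the outer products of these differences is the pre-averaging matrix. It has the form $\mathbf S_n$ with $\sigma_n^2=2n\sigma_e^2/k\to\sigma_e^2/\theta^2$, the noise satisfies (A.iii), and $\mathcal A_n$ is the same sum for the efficient prices. Conditioning on those prices gives the following.

**Corollary 1.2.** *Assume (A.iv). Suppose that $F^{\mathcal A_n}\to\mu$ in probability, and that the spectrum of $\mathcal A_n$ lies in $I$ with probability tending to one. Then, for $0<s<s_\mu(f)$,*
$$
\int f\,d\widehat\nu-p^{-1}\operatorname{tr}f(\mathcal A_n)=O_P(N^{-s/2}).
$$

Section 2 computes the exponent in two cases. Section 3 proves the theorems, and Section 4 summarizes. The lemmas are proved in Appendix A, and two classical facts are quoted in Appendix B.

## 2. Examples

### 2.1. Signals of small relative rank

Let $\mu=\delta_0$ and $I=[0,b]$, where $b\ge r:=\sigma^2\sqrt y$. Then $\rho_\mu(z)=\sqrt y/|z|$. The map $\zeta=\sqrt{z/r}$ sends the slit disc $\{|z|<r\}\setminus I$ onto the upper half of the unit disc, so
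$$
\alpha(z)=\frac2\pi\arctan\frac{2\Im\zeta}{1-|\zeta|^2},\qquad |z|<r .
$$
For $\lambda>0$, the exponent of $p^{-1}\operatorname{tr}(\mathcal A_n+\lambda)^{-1}$ is therefore
$$
\min\Big\{1,\ \frac4\pi\arctan\sqrt{\lambda/r}\Big\}.
$$
For instance, it is $2/3$ when $\lambda=r/3$.

### 2.2. The log-determinant and Schatten norms

Let $a>0$. Let $f(x)=\log x$, or $f(x)=x^q$ with $q\in\mathbb R\setminus\{0,1,2,\dots\}$. These functions are holomorphic off $(-\infty,0]$, and $\alpha\ge\alpha(0)$ on that half-line by Lemma 3.2. They do not extend to a connected open set containing both $I$ and $0$, because the equations $xf'=1$ and $xf'=qf$ would persist there. Hence $s_\mu(f)=\alpha(0)$.

The log-determinant, the trace of the inverse and the nuclear norm of the signal thus share one exponent. It equals $1$ if and only if
$$
\sigma^2\Big[\,y\int x^{-1}d\mu+\Big\{y(1-y)\int x^{-2}d\mu\Big\}^{1/2}\Big]\le1,
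$$
and otherwise it lies strictly between $0$ and $1$.

## 3. Proofs

We call an open set $U\supset I$ *$\varepsilon$-admissible* if $U=\{z\in\mathbb C:\sigma_*^2\rho_\nu(z)>1\}$, where $0<\sigma_*<\sigma$ and

- $\nu=\sum_{j}\pi_j\delta_{x_j}$ has finitely many atoms, all in $I\setminus\{0\}$, and total mass less than one;
- every probability measure on $I$ that dominates $\nu$ is within Lévy distance $\varepsilon$ of $\mu$.

Here $\rho_\nu=\infty$ at the atoms. Such a set is bounded. Let $\alpha_U(z)$ be the probability that Brownian motion from $z$ leaves $U$ before hitting $I$. Thus $\alpha_U=0$ on $I$ and $\alpha_U=1$ off $U$. We write $\Delta_h^d$ for the $d$th forward difference with step $h$.

Both theorems follow from two propositions.

**Proposition 3.1.** *Let $\Gamma\subset\mathbb C\setminus I$ be compact. Suppose either that $\alpha>s>0$ on $\Gamma$, or that $\Gamma\subset\Omega\setminus\mathbb R$ and $s=1$. Then there is an $\varepsilon>0$ such that, uniformly over $\mathcal N_p(\varepsilon)$ and (A.iii),*
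$$
E\sup_\Gamma|m_{\widehat\nu}-m_{\mathcal A_n}|^2\le Cp^{-2s}.
$$

**Proposition 3.2.** *Let $U$ be $\varepsilon$-admissible. Suppose that, under Gaussian noise, some estimator of $\operatorname{tr}f(\mathcal A_n)$ has root mean squared error at most $\delta_p>0$ throughout $\mathcal N_p(\varepsilon)$.*

*(i) For each $d\ge1$, all large $p$ and all $[x,x+dh]\subset I$,*
$$
|\Delta_h^df(x)|\le C_d\,\delta_p\,(p^{-1}+h^d).
$$

*(ii) If $f\in C^\infty(I)$ and $0<\eta<1/4$, then for all large $p$ there is a holomorphic function $W_p$ on $U$ with*
$$
\sup_U|W_p|\le C\delta_p,\qquad \sup_I|W_p-f'|\le C(1+\delta_p)\,p^{2\eta-1}.
$$

Sections 3.1 and 3.2 prepare for their proofs, which are given in Sections 3.3 and 3.4.

### 3.1. Properties of $\gamma$ and $\alpha$

Let $\nu$ be a probability measure on $I$, and let $y\in(0,1]$ and $\sigma>0$ be arbitrary. For $0\le t\le\sigma^2$, put
$$
\beta_t=1-ytm_\nu,\qquad \gamma_t=z\beta_t^2+t(1-y)\beta_t,\qquad u_t=m_\nu/\beta_t .
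$$

**Lemma 3.1.** *Form $\Omega$, $\gamma=\gamma_{\sigma^2}$ and $M_\nu$ from $(\nu,y,\sigma)$. Then $\gamma$ maps $\Omega\cap\mathbb C^+$ conformally onto $\mathbb C^+$. For $z\in\Omega\cap\mathbb C^+$, $w=\gamma(z)$ and $0\le t\le\sigma^2$,*
$$
\Im w\le\Im\gamma_t(z)\le\Im z,\qquad |u_t(z)|+|\gamma_t(z)|\le C\langle w\rangle^C.\tag{3.1}
$$
*Moreover, for every probability measure $\nu'$ on $I$,*
$$
|m_\nu(z)-m_{\nu'}(z)|\le C\langle w\rangle^C|M_\nu(w)-M_{\nu'}(w)|.\tag{3.2}
$$
*The constant $C$ depends only on an upper bound for $\sigma$.*

Write $z\preceq z'$ if $z=(t+iv)^2$ and $z'=(t+iv')^2$ for real $t,v,v'$ with $|v|\le|v'|$.

**Lemma 3.2.**

*(i) The function $\alpha$ is positive, lower semicontinuous, and nondecreasing for $\preceq$. It equals $1$ exactly where $\sigma^2\rho_\mu\le1$.*

*(ii) For every compact $K\subset\mathbb C\setminus I$ and all $\varepsilon,\eta>0$, there is an $\varepsilon$-admissible $U$ with $\alpha_U\le\alpha+\eta$ on $K$.*

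*(iii) For admissible $U$ and $0<r<1$, the set $G(U,r)=\{\alpha_U<r\}$ is a simply connected domain containing $I$. The intersection of two such sets is connected.*

### 3.2. Further preliminary results

**Lemma 3.3.** *Under (A.i)–(A.iv), uniformly over signals, noise laws and $w\in\mathbb C^+$,*
$$
E\,|m_{\mathbf S_n}(w)-M_{F^{\mathcal A_n}}(w)|^2\le p^{-2}\exp(C\langle w\rangle^C).
$$

For the rest of this subsection the noise is Gaussian. Put $X=\mathbf A_n/\sqrt n$ and $\tau=\sigma_n^2/n$, so that the data are $Y=X+\sqrt\tau\,\mathbf E_n$. Let $T(Y)$ be a bounded real statistic that is invariant under left and right orthogonal transformations, and let $g(X)=E_XT$.

The function $g$ is entire. On diagonal matrices it is symmetric in the diagonal entries and even in each of them. An entire symmetric function is an entire function of the elementary symmetric polynomials. Therefore
$$
g(X)=\mathcal G(P_X),\qquad P_X(\xi)=\det(\xi-XX^T),
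$$
with $\mathcal G$ entire on the space of monic polynomials of degree $p$.

Now fix a diagonal $X$ with entries $\sqrt{\lambda_1},\dots,\sqrt{\lambda_p}$, and set $\lambda_v=0$ for $p<v\le n$. For rational functions $h$ such that $hP_X$ is a polynomial of degree less than $p$, define the linear functional
$$
\mathcal L(h)=\frac{d}{dt}\Big|_{t=0}\mathcal G(P_X-thP_X).
$$
In particular,
$$
\partial g/\partial\lambda_i=\mathcal L\big((\xi-\lambda_i)^{-1}\big).\tag{3.3}
$$

A *cycle* of length $k\ge1$ is a sequence $c=(v_1,\dots,v_k;o_1,\dots,o_k)$ of distinct vertices $v_l\in\{1,\dots,n\}$ and signs $o_l\in\{+,-\}$, with indices read modulo $k$. Its $l$th edge is the matrix position $(v_l,v_{l+1})$ if $o_l=+$, and $(v_{l+1},v_l)$ if $o_l=-$. All row indices must be at most $p$. Let $\mathcal W_k$ be the set of these sequences; rotations and reversals are not identified.

The *type* of $v_l$ is $(o_{l-1}o_l)$. The restriction on row indices says that a vertex larger than $p$ must have type $(+-)$. Define
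$$
\varphi_{++}(\lambda)=\varphi_{--}(\lambda)=\frac{\sqrt\lambda}{\xi-\lambda},\qquad \varphi_{-+}(\lambda)=\frac1{\xi-\lambda},\qquad \varphi_{+-}(\lambda)=\frac{\xi}{\xi-\lambda},
$$
and let $h_c(\xi)=\prod_l\varphi_{o_{l-1}o_l}(\lambda_{v_l})$.

**Lemma 3.4.** *We have*
$$
\operatorname{Var}_XT\ \ge\ \sum_{k\ge1}\frac{2\tau^k}{k}\sum_{c\in\mathcal W_k}|\mathcal L(h_c)|^2 .
$$

This is the bound of Bhattacharyya (1946), restricted to derivatives along cycles. Cycles of distinct indices were used by Kong and Valiant (2017) to construct estimators. Their use here is that all these higher derivatives are values of the one first-order functional $\mathcal L$.

Let $U$ be $\varepsilon$-admissible, with measure $\nu=\sum_j\pi_j\delta_{x_j}$. A *test signal* is a diagonal $X$ in which $\lceil\pi_jp\rceil$ eigenvalues are fixed at $x_j$, for each $j$. The other eigenvalues are called *free* and may lie anywhere in $I$. For large $p$ there are at least $cp$ of them. Every test signal belongs to $\mathcal N_p(\varepsilon)$.

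**Lemma 3.5.** *There are $C$ and $p_0$ with the following property. Let $p\ge p_0$, let $X$ be a test signal, and let $T$ be as above with $\operatorname{Var}_XT\le\delta^2$. Then there is a holomorphic function $W$ on $U$ such that $|W|\le C\delta$ and*
$$
|\partial g/\partial\lambda_i-W(\lambda_i)|\le C\delta\,p^{-2}\lambda_i^{-1/2}\qquad\text{for every free }\lambda_i>0 .
$$

### 3.3. Proof of Proposition 3.1

Put $h=m_{\widehat\nu}-m_{\mathcal A_n}$. By (1.3) and Lemma 3.3,
$$
E\|M_{\widehat\nu}-M_{F^{\mathcal A_n}}\|_*^2\le Cp^{-2}.
$$
By the mean value inequality, the same bound holds with the supremum norm on any fixed compact subset of $\mathbb C^+$.

Let $K\subset\Omega\cap\mathbb C^+$ be compact. For small $\varepsilon$ and large $p$, the function $\sigma_n^2\rho$ formed from $(F^{\mathcal A_n},y_n)$ is at most $1-c$ on $K$. By (A.2), the corresponding $\gamma$ maps $K$ into a fixed compact subset of $\mathbb C^+$. Thus (3.2) gives
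$$
E\sup_K|h|^2\le Cp^{-2}.\tag{3.4}
$$
By conjugation, this holds for every compact $K\subset\Omega\setminus\mathbb R$, which settles the case $s=1$.

Now suppose that $\alpha>s$ on $\Gamma$. Let $D_j=\{z:\operatorname{dist}(z,I)>1/j\}$. Choose open sets $O_j$ increasing to $\Omega\setminus\mathbb R$, with $\overline O_j$ compact in $D_j\cap(\Omega\setminus\mathbb R)$. The probability of entering $O_j$ before leaving $D_j$ is lower semicontinuous in the starting point, and it increases to $\alpha$. By compactness, it exceeds $s$ throughout $\Gamma$ for some $j$.

Since $|h|\le2j$ on $D_j$, Lemma B.1 yields
$$
\sup_\Gamma|h|\le C\big(\sup\nolimits_{\overline O_j}|h|\big)^s .
$$
The result follows from (3.4) and Jensen's inequality. ∎

### 3.4. Proof of Proposition 3.2

Write $\delta=\delta_p$. Treating real and imaginary parts separately, we may assume that $f$ and the estimator $T$ are real. Truncating $T$ at $\pm p\sup|f|$ and averaging it over the two orthogonal groups does not increase its maximal risk. So Section 3.2 applies, and every test signal satisfies
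$$
|g-\operatorname{tr}f(\mathcal A_n)|\le\delta,\qquad \operatorname{Var}T\le\delta^2 .
$$
Free eigenvalues that are not specified below are placed at $b$.

**(i)** We move eigenvalues while keeping their low moments constant. Moment matching in lower bounds goes back to Lepski, Nemirovski and Spokoiny (1999), and moment-preserving paths of spectra appear in Yang (2026).

Give the point $j\in\{0,\dots,d\}$ multiplicity $\binom dj$. The even points and the odd points form two configurations with the same power sums of orders $0,\dots,d-1$. Move the first configuration linearly to the second.

Add $d-1$ distinct points of $(0,d)$, each with a large fixed multiplicity. Their Vandermonde matrix is invertible. By the inverse function theorem, small smooth displacements of these points keep the total power sums of orders $1,\dots,d-1$ constant, and the points end where they started. We obtain a smooth path $(a_j(t))_{j\le N}$, $0\le t\le1$, in $[0,d]^N$, depending only on $d$, such that
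$$
\sum_j\dot a_j(t)\,Q(a_j(t))=0\qquad\text{for all polynomials }Q\text{ of degree at most }d-2 .\tag{3.5}
$$

Place $q=\lfloor cp/N\rfloor$ free eigenvalues at each point $x+ha_j(t)$. Along the path, $\operatorname{tr}f(\mathcal A_n)$ changes by $\pm q\Delta_h^df(x)$. At time $t$, take $W$ from Lemma 3.5. Cauchy's estimate gives $|W^{(d-1)}|\le C\delta$ on $I$, so Taylor's formula and (3.5) give
$$
\Big|\sum_jh\dot a_jW(x+ha_j)\Big|\le C\delta h^d .
$$
For each moving eigenvalue, $\int_0^1|\dot\lambda_i|\lambda_i^{-1/2}dt\le C$. The error terms in Lemma 3.5 therefore contribute at most $C\delta$ to the change of $g$. Consequently
$$
q|\Delta_h^df(x)|\le2\delta+Cq\delta h^d+C\delta,
$$
which proves (i).

**(ii)** Divide $I$ into $N=\lceil p^\eta\rceil$ cells of equal length $h$, with centres $c_l$. Place $q=\lfloor cp/N\rfloor$ free eigenvalues at each point $c_l+\theta_l$, where $\theta\in\mathbb R^N$ has Euclidean norm at most $h/4$.

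Let $B(\theta)=g-\operatorname{tr}f(\mathcal A_n)$ be the bias. The function $B(\theta)+48\delta|\theta|^2/h^2$ is at most $\delta$ at the origin and at least $2\delta$ on the boundary of the ball. It therefore has an interior minimum, at which $|\nabla B|\le24\delta/h$.

Take $W$ from Lemma 3.5 at this minimizer, and write $t_l=c_l+\theta_l\ge h/4$. If $\lambda_i$ is one of the eigenvalues placed at $t_l$, then $\partial B/\partial\theta_l=q\{\partial g/\partial\lambda_i-f'(t_l)\}$. Hence
$$
|W(t_l)-f'(t_l)|\le C\delta p^{2\eta-1}\qquad\text{for all }l .
$$
Consecutive nodes are between $h/2$ and $3h/2$ apart. Fix an integer $d\ge1/\eta$. For $x\in I$, interpolate $W-f'$ at $d$ consecutive nodes within distance $Ch$ of $x$. The Lagrange basis polynomials are bounded at $x$ by a constant depending only on $d$. The remainder is at most
$$
Ch^d\sup_I|(W-f')^{(d)}|\le C(1+\delta)/p .
$$
This proves (ii). ∎

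### 3.5. Proofs of the main results

*Proof of Theorem 1.1.* (i) Extend $f$ holomorphically to an open set $D\supset L_s$. Choose a closed contour $\Gamma$ in $D\setminus L_s$, possibly with several components, whose winding number is one on $L_s$ and zero off $D$. Then $\alpha>s$ on $\Gamma$, and
$$
\int f\,d(\widehat\nu-F^{\mathcal A_n})=-\frac1{2\pi i}\oint_\Gamma f(z)\,\{m_{\widehat\nu}(z)-m_{\mathcal A_n}(z)\}\,dz .
$$
Now apply Proposition 3.1.

(ii) Suppose that the Gaussian minimax risk is $O(p^{-s})$ for some $s,\varepsilon>0$. We must show that $s\le s_\mu(f)$. Proposition 3.2 applies with $\delta_p=Cp^{1-s}$ and any $\varepsilon$-admissible $U$.

Since $f$ is not constant, Proposition 3.2(i) with $d=1$ forces
$$
\delta_p\ge c,\tag{3.6}
$$
so $s\le1$. Taking $p=\lceil h^{-d}\rceil$ in the same inequality gives $\sup_x|\Delta_h^df(x)|=O(h^{ds})$ for every $d$. The case $d=1$ shows that $f$ is continuous, and Lemma B.2 then gives $f\in C^\infty(I)$.

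Fix $0<r'<r<s$ and $0<\eta<(s-r)/4$. With $W_p$ from Proposition 3.2(ii), the difference $W_{2^{k+1}}-W_{2^k}$ is $O(2^{k(1-s)})$ on $U$ and $O(2^{k(2\eta-s)})$ on $I$. By Lemma B.1,
$$
|W_{2^{k+1}}(z)-W_{2^k}(z)|\le C\,2^{k(\alpha_U(z)-s+2\eta)},\qquad z\in U .
$$
Thus $W_{2^k}$ converges uniformly on $G(U,r)$ to a holomorphic extension of $f'$. As $G(U,r)$ is simply connected, $f$ extends to it as well.

Take any $\varepsilon$-admissible $U_1$. The set $L_{r'}\setminus G(U_1,r)$ is compact and disjoint from $I$. By Lemma 3.2(ii), it is contained in $G(U_2,r)$ for some $\varepsilon$-admissible $U_2$. The two extensions of $f$ agree on $I$, and hence on the connected set $G(U_1,r)\cap G(U_2,r)$. So $f$ extends to the union, a connected open set containing $L_{r'}$. Let $r'\uparrow s$. ∎

*Proof of Theorem 1.2.* The upper bounds are Proposition 3.1 with $\Gamma=\{z\}$. The argument for (3.6) gives the lower bound $c/p$, which suffices when $\alpha(z)=1$.

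If $\alpha(z)<1$, take $\eta$ small and an $\varepsilon$-admissible $U$ with $\alpha_U(z)\le\alpha(z)+\eta<1$. In particular, $z\in U$. Let $\delta_p$ be $2p$ times the Gaussian minimax risk, and put
$$
\Phi(x)=1+(x-z)^2W_p(x).
$$
Since $f_z'(x)=-(x-z)^{-2}$, we have $|\Phi|\le C(1+\delta_p)$ on $U$ and $|\Phi|\le C(1+\delta_p)p^{2\eta-1}$ on $I$. Lemma B.1 gives
$$
1=\Phi(z)\le C(1+\delta_p)\,p^{-(1-2\eta)(1-\alpha(z)-\eta)} .
$$
As $\eta$ is arbitrarily small, $\delta_p\ge p^{1-\alpha(z)-o(1)}$. ∎

*Proof of Corollary 1.1.* The probability measures on $I$ form a compact set, so finitely many of the neighbourhoods in Theorem 1.1(i) cover it. For the lower bound, apply Theorem 1.1(ii) at any $\mu$ with $s_\mu(f)<s$. ∎

## 4. Conclusion

For the information-plus-noise model in proportional dimension, we have shown that

- the minimax exponent of the signal's Stieltjes transform is the harmonic measure of the domain of the inverse relation;
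- the exponent of any bounded linear spectral statistic is determined by how far its test function continues across the level curves of that harmonic measure;
- one estimated distribution attains all these exponents under four moments.

Subpolynomial factors in the risk remain open. The lower bounds concern the signal matrix $\mathcal A_n$; we do not treat the further step from $\mathcal A_n$ to an integrated covariance matrix.

## Appendix A: Proofs of the lemmas

### A.1. Proof of Lemma 3.1

Let $J_r(z,z')=\int x^r(x-z)^{-1}(x-z')^{-1}d\nu$. Then $J_0(z,z')$ and $J_1(z,z')$ are the divided differences of $m_\nu$ and $zm_\nu$, and that of $zm_\nu^2$ is $J_1^2-zz'J_0^2$. Expanding $\gamma_t$ gives
$$
\frac{\gamma_t(z)-\gamma_t(z')}{z-z'}=(1-tyJ_1)^2-t^2yJ_0\,(yzz'J_0+1-y).\tag{A.1}
$$
By the Cauchy–Schwarz inequality,
$$
|yJ_1|+|yJ_0(yzz'J_0+1-y)|^{1/2}\le\sqrt{\rho_1(z)\rho_1(z')}+\sqrt{\rho_2(z)\rho_2(z')}\le\sqrt{\rho_\nu(z)\rho_\nu(z')} .
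$$
So (A.1) does not vanish for $z,z'\in\Omega$, and $\gamma$ is injective there. Taking $z'=\bar z$ gives
$$
\Im\gamma_t(z)=\Im z\,\{(1-t\rho_1)^2-t^2\rho_2^2\}.\tag{A.2}
$$
For $z\in\Omega\cap\mathbb C^+$, this is positive and decreasing in $t\in[0,\sigma^2]$. That proves the first part of (3.1).

Since $\Im(-1/m_\nu)\ge\Im z$ and $1/u_t=1/m_\nu-yt$, we have $|u_t|\le1/\Im z$. Thus $\beta_t$ and $1/\beta_t=1+ytu_t$ are both at most $C\langle w\rangle$ in modulus. With $u=u_{\sigma^2}(z)=M_\nu(w)$,
$$
z=w(1+y\sigma^2u)^2-\sigma^2(1-y)(1+y\sigma^2u).\tag{A.3}
$$
This bounds $|z|$, and the rest of (3.1) follows.

The image $\gamma(\Omega\cap\mathbb C^+)$ is nonempty and open. Suppose that $z_k\in\Omega\cap\mathbb C^+$ and $\gamma(z_k)\to w\in\mathbb C^+$. By (3.1), a subsequence of $z_k$ converges to some $z\in\mathbb C^+$ with $\sigma^2\rho_\nu(z)\le1$. Equality would give $\Im w=0$ by (A.2). The image is therefore closed in $\mathbb C^+$, so it is all of $\mathbb C^+$.

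Finally, let $z',u',\beta'$ correspond to $\nu'$ and the same $w$, at time $\sigma^2$. By (A.3), $|z-z'|\le C\langle w\rangle^C|u-u'|$. Also
$$
m_\nu(z)-m_{\nu'}(z')=\beta\beta'(u-u'),\qquad |m_{\nu'}(z)-m_{\nu'}(z')|\le|z-z'|/(\Im w)^2 .
$$
These prove (3.2). ∎

### A.2. Proof of Lemma 3.2

Formula (1.2) also defines $\rho_\nu(z)\in(0,\infty]$ on $I\setminus\{0\}$. It is jointly lower semicontinuous in $z$ and in $\nu$ under weak convergence. Hence $\Lambda=\{\sigma^2\rho_\mu>1\}$ is open; we omit the origin from $\Lambda$ when $a=0$.

Up to a time change, Brownian motion from $z$ is $\zeta_t^2$, where $\zeta_t$ is Brownian motion from $\sqrt z$. Almost surely it avoids $0$, $a$ and $b$ at positive times.

*Step 1: monotonicity.* For $z=\zeta^2$, put
$$
J=J_1+|z|J_0=\frac12\int\big(|\zeta-\sqrt x|^{-2}+|\zeta+\sqrt x|^{-2}\big)\,d\nu(x).
$$
Then
$$
\rho_\nu=yJ_1+\{y^2(J-J_1)^2+y(1-y)J_0\}^{1/2}\ \ge\ yJ.\tag{A.4}
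$$
Where $J>J_1$, the middle expression is nondecreasing in $J_0$ and $J_1$ and strictly increasing in $J$. As $|\Im\zeta|$ grows with $\Re\zeta$ fixed, $J_0$ and $J_1$ do not increase, and $J$ strictly decreases. So $\rho_\nu(\zeta^2)$ is strictly decreasing in $|\Im\zeta|$.

It follows that $\Omega$ and $\mathbb C\setminus U$ are upward closed for $\preceq$. Couple two Brownian motions in the $\zeta$-plane so that their real parts coincide and the moduli of their imaginary parts remain ordered. The square of the upper one can lie in $I$ only when that of the lower one does. Hence $\alpha$ and $\alpha_U$ are nondecreasing for $\preceq$.

*Step 2: the boundary.* Let $T_I$ be the hitting time of $I$, and let $T$ be the exit time from $\Lambda$. We claim that
$$
1-\alpha(z)=P_z(T_I<T).\tag{A.5}
$$
Since $\Omega$ and $\Lambda$ are disjoint, it suffices to show that on $\{T\le T_I\}$ the path almost surely enters $\Omega$ before $T_I$.

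If $T<T_I$, Step 1 shows that $\zeta_T$ is the endpoint of an open vertical half-line whose square lies in $\Omega$. Planar Brownian motion hits such a half-line immediately, so the strong Markov property applies.

If $T=T_I$, the whole vertical line through $\zeta_T$, apart from $\zeta_T$, is mapped into $\Omega$. As $\zeta_T^2\in(a,b)$, the time $T$ is the first zero of $\Im\zeta$ after some rational time. Each of these countably many zeros is independent of $\Re\zeta$. By time reversal, $\Re\zeta_t=\Re\zeta_T$ for some times $t<T$ arbitrarily close to $T$. At those times $\zeta_t^2\in\Omega$. This proves (A.5).

*Step 3: part (i).* The function $\alpha$ is positive because $\Omega$ is a nonempty open subset of the connected set $\mathbb C\setminus I$. It is lower semicontinuous by Fatou's lemma, because the defining event is stable under small translations of the path. If $z\notin\Lambda$, then $\alpha(z)=1$ by (A.5).

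If $z\in\Lambda$, move $z$ slightly so that it is not real, and then descend in the order $\preceq$ to the positive axis. The function $\rho_\mu$ increases on $(0,a]$ and decreases on $[b,\infty)$, so we can continue along the axis to $I$ without leaving $\Lambda$. As $\Lambda$ is open, (A.5) gives $\alpha(z)<1$.

*Step 4: part (ii).* Take probability measures $\mu_k\to\mu$ with finite support in $I\setminus\{0\}$, and numbers $\sigma/2\le\sigma_{*k}<\sigma$ tending to $\sigma$. Let
$$
\nu_k=(1-2/k)\mu_k+\upsilon_k/k,
$$
where $\upsilon_k$ is uniform on the squares of an equally spaced grid of $N_k$ points in $(\sqrt a,\sqrt b\,]$. By (A.4), $\rho_{\nu_k}\ge cN_k/k$ on $I$. If $N_k$ is large enough, $U_k=\{\sigma_{*k}^2\rho_{\nu_k}>1\}$ therefore contains $I$, and it is $\varepsilon$-admissible for large $k$. By lower semicontinuity, every compact subset of $\Lambda$ lies in $U_k$ for large $k$.

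Let $V_j$ be open sets increasing to $\Lambda$, with compact closures in $\Lambda$. Let $\omega_j(z)$ be the probability of hitting $I$ before leaving $V_j$. It is harmonic on $V_j\setminus I$ and zero off $V_j$, so it is lower semicontinuous off $I$. By (A.5), $\alpha+\omega_j\uparrow1$. By compactness, $\alpha+\omega_j>1-\eta$ on $K$ for some $j$. Once $V_j\subset U_k$, we get $\alpha_{U_k}\le1-\omega_j<\alpha+\eta$ on $K$.

*Step 5: part (iii).* Every point of a segment is regular for Brownian motion, so $\alpha_U$ is continuous on $U$. Hence $G=G(U,r)$ is open and contains $I$. If a component of $G$ missed $I$, the strong Markov property at the exit time from that component would give $\alpha_U\ge r$ on it. So $G$ is connected.

By Step 1, the maps $(t+iv)^2\mapsto(t+i\theta v)^2$, $0\le\theta\le1$, preserve $G$. They form a deformation retraction of $G$ onto $G\cap[0,\infty)$, which is therefore an interval containing $I$. Thus $G$ is simply connected. The same maps retract the intersection of two such sets onto the intersection of two such intervals. ∎

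### A.3. Proof of Lemma 3.3

Write $y,\sigma$ for $y_n,\sigma_n$, and let $C_w$ denote quantities bounded by $C\langle w\rangle^C$.

*Gaussian noise.* We use the classical method of characteristics. Let $B_t$ be a $p\times n$ matrix of independent Brownian motions. Put $Y_t=(\mathbf A_n+B_t)/\sqrt n$, $S_t=Y_tY_t^T$, $R=(S_t-\xi)^{-1}$ and $m_t(\xi)=p^{-1}\operatorname{tr}R$. By Itô's formula, the drift of $\operatorname{tr}R$ is
$$
-\operatorname{tr}R^2+n^{-1}\{\operatorname{tr}R\operatorname{tr}R^2S_t+\operatorname{tr}R^2\operatorname{tr}RS_t+2\operatorname{tr}R^3S_t\}.
$$
With primes denoting derivatives in $\xi$, this gives
$$
dm_t=\big\{(y-1)m_t'+ym_t^2+2y\xi m_tm_t'+n^{-1}(\xi m_t)''\big\}dt-\frac{2}{p\sqrt n}\operatorname{tr}(R^2Y_t\,dB_t^T).
$$

Apply Lemma 3.1 with $\nu=F^{\mathcal A_n}$ and $z=\gamma^{-1}(w)$. Direct differentiation gives $\dot u_t=yu_t^2$ and $\dot\gamma_t=1-y-2y\gamma_tu_t$. Therefore $e_t=m_t(\gamma_t)-u_t$ satisfies $e_0=0$ and
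$$
de_t=y\{m_t+u_t+2\gamma_tm_t'\}\,e_t\,dt+n^{-1}(\xi m_t)''\,dt-\frac{2}{p\sqrt n}\operatorname{tr}(R^2Y_t\,dB_t^T),
$$
with everything evaluated at $\xi=\gamma_t$.

By (3.1), the coefficient of $e_t$ is at most $C_w$ in modulus, the second drift term is at most $C_w/n$, and the martingale has quadratic variation at most $C_w/(pn)$. Gronwall's inequality gives $E|e_{\sigma^2}|^2\le e^{C_w}p^{-2}$, which is the claim.

*General noise.* Let $H=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$, where $Y$ is the data matrix divided by $\sqrt n$. Put $\zeta=\sqrt w\in\mathbb C^+$, $R=(H-\zeta)^{-1}$ and
$$
\Psi=\operatorname{tr}R=2\zeta p\,m_{\mathbf S_n}(w)-(n-p)/\zeta .
$$
It suffices to show that $\operatorname{Var}\Psi\le C_w$, and that $E\Psi$ is within $C_w$ of its Gaussian value.

For an entry $e=(i,j)$ of $Y$, let $D_e=|R_{i,p+j}|+|(R^2)_{i,p+j}|$. Then $\sum_eD_e^2\le C_wn$. The derivatives $\partial_e^k\Psi$ with $1\le k\le4$ are bounded by $C_w$. Each term of an odd derivative contains an off-diagonal entry of $R$ or $R^2$, so
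$$
|\partial_e\Psi|+|\partial_e^3\Psi|\le C_wD_e .
$$
Let $x_e$ be the noise in entry $e$ of $Y$. Setting $x_e$ to zero changes these two derivatives by at most $C_w|x_e|$.

Expand $\Psi$ around $x_e=0$, where its derivatives are independent of $x_e$. The Efron–Stein inequality gives
$$
\operatorname{Var}\Psi\le\sum_eE\big|\Psi-\Psi|_{x_e=0}\big|^2\le C_w\sum_e(n^{-1}ED_e^2+n^{-2})\le C_w .
$$

For the mean we interpolate as in Knowles and Yin (2017). Independently for each entry, use the given law with probability $t$ and the Gaussian law otherwise. The derivative of $E_t\Psi$ is the sum over $e$ of the effect of switching the law of entry $e$. The first two moments match, so Taylor's formula with fourth-order remainder gives
$$
\Big|\frac d{dt}E_t\Psi\Big|\le C_w\sum_e(n^{-3/2}E_tD_e+n^{-2})\le C_w .
$$
The last step uses $\sum_eD_e\le(pn)^{1/2}(C_wn)^{1/2}$. ∎

### A.4. Proof of Lemma 3.4

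Expand $g(X+Z)=\sum_\iota g_\iota Z^\iota$ over multi-indices $\iota$. Parseval's identity for Hermite polynomials gives
$$
\operatorname{Var}_XT=\sum_{\iota\ne0}\iota!\,\tau^{|\iota|}\,|g_\iota|^2.\tag{A.6}
$$

For $c\in\mathcal W_k$, let $Z^\iota$ be the product of the entries at its edges. Let $N_c$ be the number of cycles with this monomial. They all arise from $c$ by rotation and reversal, and they have the same $h_c$. If the monomial is a square $Z_{uv}^2$, then $k=N_c=\iota!=2$. Otherwise $N_c=2k$ and $\iota!=1$. In both cases
$$
N_c\,\iota!=2k.\tag{A.7}
$$

Let $H_X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$, $R=(\zeta-H_X)^{-1}$ and $\xi=\zeta^2$. Since $\det(\zeta-H_X)=\zeta^{n-p}P_X(\xi)$,
$$
P_{X+Z}(\xi)=P_X(\xi)\exp\Big\{-\sum_{j\ge1}\frac1j\operatorname{tr}(RH_Z)^j\Big\}.
$$
The matrix $R$ is block diagonal. For $v\le p$, the block formed by row $v$ and column $v$ of $X$ is
$$
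\frac1{\xi-\lambda_v}\begin{pmatrix}\zeta&\sqrt{\lambda_v}\\ \sqrt{\lambda_v}&\zeta\end{pmatrix},
$$
and for $v>p$ the block is $\zeta/\xi$.

Thus $\operatorname{tr}(RH_Z)^j$ is a sum over closed signed walks, in which vertices may repeat. A closed walk has equally many vertices of types $(+-)$ and $(-+)$. Moving the factor $\zeta$ from the latter to the former shows that its weight is the product of the functions $\varphi$.

In every monomial of the expansion, each vertex has even degree. The only divisors of $Z^\iota$ with this property are $1$ and $Z^\iota$. The walks with monomial $Z^\iota$ are exactly the $N_c$ cycles above. Hence, modulo monomials that do not divide $Z^\iota$,
$$
P_{X+Z}\equiv P_X-(N_c/k)\,h_cP_X\,Z^\iota .
$$
It follows that $g_\iota=(N_c/k)\mathcal L(h_c)$. By (A.7), the corresponding term of (A.6) is $(2\tau^k/k)N_c|\mathcal L(h_c)|^2$. Sum over the distinct monomials and discard the other terms of (A.6). ∎

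### A.5. Proof of Lemma 3.5

The idea is to expand $(\xi-x)^{-1}$ in a geometric series of cycle functions, in the manner of the Cauchy–Fantappiè kernel of complex analysis.

*Step 1: an alphabet.* Fix $\bar\sigma\in(\sigma_*,\sigma)$. Class $j\ge1$ consists of the vertices fixed at $x_j$, and has weight $c_j=\bar\sigma^2y\pi_j$. If $y<1$, class $0$ consists of the vertices $v>p$. It has value $x_0=0$ and weight $c_0=\bar\sigma^2(1-y)$, and it may be used only with type $(+-)$. If $n_j$ is the size of class $j$, then for large $p$,
$$
\tau(n_j-\sqrt p)\ge c_j.\tag{A.8}
$$

A *letter* is a sequence of (type, class) pairs whose types are either the single type $(++)$, or
$$
(+-)(--)^r(-+)\qquad\text{with }0\le r<r_0 .
$$
For a letter $\omega$, let $\psi_\omega(\xi)$ be the product of $\sqrt{c_j}\,\varphi_{\rm type}(x_j)$ over its pairs. This rational function vanishes at infinity. With $A=\bar\sigma^2\rho_1(x)$ and $B=\bar\sigma^2\rho_2(x)$ computed from $\nu$, the vector $\psi=(\psi_\omega)$ satisfies
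$$
|\psi(x)|^2=A+B^2\sum_{r<r_0}A^r .
$$

On $\overline U$ we have $A+B>1$. If $A\ge1$, the right side exceeds $1$ for every $r_0\ge1$. If $A<1$, it tends to $A+B^2/(1-A)>1$ as $r_0\to\infty$. At the atoms, $|\psi|=\infty$. By compactness we may fix $r_0$ and $\vartheta<1$ so that $|\psi|\ge1/\vartheta$ on $\overline U$.

*Step 2: division.* Let $\Pi$ be the least common denominator of the $\psi_\omega$. The polynomial vector $V=\Pi\psi$ has no zero: at the atoms by minimality of $\Pi$, and elsewhere because the letters $(++)$ do not vanish. Define
$$
\ell(x)=\frac{\Pi(x)\overline{V(x)}}{|V(x)|^2},\qquad \chi_x(\xi)=\sum_\omega\ell_\omega(x)\psi_\omega(\xi),\qquad N_x(\xi)=\frac{1-\chi_x(\xi)}{\xi-x}.
$$
The vector $\ell$ is smooth on $\mathbb C$, and $|\ell|=1/|\psi|\le\vartheta$ on $\overline U$.

The polynomial $\Pi(\xi)-\sum_\omega\ell_\omega(x)V_\omega(\xi)$ vanishes at $\xi=x$. Hence $x\mapsto N_x$ is a smooth map into the finite-dimensional space
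$$
\mathcal V=\operatorname{span}\{(\xi-x_j)^{-r}:\ j\ge1,\ 1\le r\le\deg\Pi\},
$$
on which we fix a norm.

*Step 3: bounds on $\mathcal L$.* Let $0\le m\le p^{1/4}$. Consider a prefix of $r$ pairs of type $(++)$ and class $j$, where $1\le r\le\deg\Pi$, followed by letters $\omega_1,\dots,\omega_m$. The resulting sequence has length $k\le C(m+1)$, and it determines the letters uniquely.

Every choice of distinct vertices in the prescribed classes gives a cycle in $\mathcal W_k$, and all these cycles have the same function $h_c$. By (A.8), their number multiplied by $\tau^k$ is at least the product of the class weights. Since $x_j>0$, the prefix contributes a fixed nonzero multiple of $(\xi-x_j)^{-r}$ to $h_c$. Lemma 3.4 therefore gives
$$
\sum_{\omega_1,\dots,\omega_m}\big|\mathcal L\big((\xi-x_j)^{-r}\psi_{\omega_1}\cdots\psi_{\omega_m}\big)\big|^2\le C(m+1)\delta^2 .
$$
By linearity and the Cauchy–Schwarz inequality,
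$$
|\mathcal L(q\chi_x^m)|\le C\|q\|\sqrt{m+1}\,\vartheta^m\delta,\qquad q\in\mathcal V,\ x\in\overline U.\tag{A.9}
$$

Next use as the prefix a single free vertex $i$, with type $(++)$. It belongs to no class, so it is distinct from the other vertices. The same argument gives
$$
\big|\mathcal L\big(\chi_x^m/(\xi-\lambda_i)\big)\big|\le C(\tau\lambda_i)^{-1/2}\sqrt{m+1}\,\vartheta^m\delta,\qquad x\in\overline U.\tag{A.10}
$$

*Step 4: the extension.* Let $k=\lceil3\log p/\log(1/\vartheta)\rceil$, so that $\vartheta^k\le p^{-3}$. Define the smooth function
$$
W_0(x)=\sum_{m<k}\mathcal L(N_x\chi_x^m)=\mathcal L\Big(\frac{1-\chi_x^k}{\xi-x}\Big).
$$
By (A.9), $|W_0|\le C\delta$ on $\overline U$. By (3.3) and (A.10), for every free $\lambda_i>0$,
$$
|\partial g/\partial\lambda_i-W_0(\lambda_i)|=\big|\mathcal L\big(\chi_{\lambda_i}^k/(\xi-\lambda_i)\big)\big|\le C\delta p^{-2}\lambda_i^{-1/2}.
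$$

Differentiating with respect to $\bar x$ gives
$$
\bar\partial W_0(x)=k\,\mathcal L\big(\chi_x^{k-1}\,\bar\partial N_x\big).
$$
Since $\bar\partial N_x$ is bounded in $\mathcal V$ for $x\in\overline U$, (A.9) shows that $|\bar\partial W_0|\le C\delta p^{-2}$ on $\overline U$. The function
$$
W(x)=W_0(x)-\frac1\pi\int_U\frac{\bar\partial W_0(x')}{x-x'}\,dA(x')
$$
is holomorphic on $U$. As $U$ is bounded, $|W-W_0|\le C\delta p^{-2}$ there. So $W$ has the required properties. ∎

## Appendix B: Two classical lemmas

**Lemma B.1** (two-constants theorem; Ransford, 1995, Section 4.3). *Let $h$ be holomorphic on an open set $D$, with $|h|\le M$ on $D$ and $|h|\le m\le M$ on a compact set $K\subset D$. Then $|h(z)|\le m^\omega M^{1-\omega}$ for $z\in D$, where $\omega$ is the probability that Brownian motion from $z$ hits $K$ before leaving $D$.*

**Lemma B.2** (DeVore and Lorentz, 1993, Chapter 6). *Let $f$ be continuous on a compact interval $I$, and suppose that $\sup_x|\Delta_h^df(x)|=O(h^t)$ as $h\downarrow0$, where $0<t\le d$. Then $f\in C^r(I)$ for every integer $0\le r<t$.*
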